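# Few Upgrades, Many Commuters: Approximating Transit Investment with a Small Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transit investment problem of Bullinger, Elkind, and Köck, a planner multiplies the travel time on $\beta$ edges of a network by $\alpha\in[0,1)$, and agents follow shortest paths. We ask how well the planner can do in time that is fixed-parameter tractable (FPT) in the budget $\beta$, when the number of agents is unrestricted. If all agents travel to one hub, the approximation threshold is $(3-\alpha)/(1+\alpha)$. We attain this ratio for egalitarian cost, and attain it up to any $\varepsilon>0$ for utilitarian cost and all other symmetric monotone norms simultaneously. It cannot be improved for egalitarian cost unless FPT = W[1], nor for any of these norms under the Parameterized Inapproximability Hypothesis. For any fixed number of hubs and any fixed $\varepsilon>0$, we obtain ratio $3+\varepsilon$. For arbitrary trips and $\alpha=0$, no constant ratio is achievable for egalitarian cost unless FPT = W[1]. On planar and minor-free networks, however, egalitarian cost admits an FPT approximation scheme for arbitrary trips and every $\alpha$.

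## 1 Introduction

A transit network carries a very large number of trips, but a planning period rarely pays for more than a handful of improvements. The planner must select these few improvements with many passengers in mind. She must also decide whether to favor their total travel time or the travel time of whoever is worst off.

Bullinger, Elkind, and Köck (2026), henceforth BEK, formalize this task as the *transit investment problem*. There are $n$ agents, each traveling between two vertices of a weighted graph. The planner upgrades at most $\beta$ edges, which multiplies their weights by $\alpha$. She minimizes either the sum of travel times (utilitarian cost) or their maximum (egalitarian cost).

The efficient algorithms of BEK need few *agents*. In particular, they solve the problem in time $3^n$ times a polynomial when all agents share a destination, called a hub. With many agents, their only approximation guarantee is the ratio $1/\alpha$, obtained by upgrading nothing. For $\alpha=0$, they rule out every finite ratio in polynomial time unless P = NP, even with a hub. For a small *budget*, they offer exhaustive search over all sets of $\beta$ edges.

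This suggests a question. With only $\beta$ upgrades to place, can the planner design for a few representative commuters, and what does she lose by doing so? Formally, we ask for the best ratio achievable in time $f(\beta)$ times a polynomial.

For one hub, we determine the answer for every discount factor. It is
$$\rho(\alpha)=\frac{3-\alpha}{1+\alpha}.$$
This ratio never exceeds $3$ and is always below $1/\alpha$. For example, it is about $2.64$ when $\alpha=1/10$.

We begin with egalitarian cost. BEK show that greedily selecting edges is no better than doing nothing in the worst case. We show that greedily selecting $\beta$ agents achieves $\rho(\alpha)$. We then compute a shortlist of investments that approximates every feasible investment within $\rho(\alpha)+\varepsilon$, under all symmetric monotone norms at once. The planner can therefore postpone the choice between fairness and efficiency until she has seen the list.

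Next, we prove that no FPT algorithm does better. For egalitarian cost, this assumes FPT ≠ W[1]. For utilitarian cost, it assumes the Parameterized Inapproximability Hypothesis (PIH), and it holds even if the algorithm may exceed the budget by any constant factor. Thus, the two objectives have the same threshold. This contrasts with clustering, where the sum objective admits FPT ratio $1+2/e+\varepsilon$ while the maximum objective is stuck at $3$.

Finally, we relax the hub assumption. Any fixed number of hubs allows ratio $3+\varepsilon$, independently of that number and of $\alpha$. For arbitrary trips, no ratio independent of $\alpha$ is achievable for egalitarian cost unless FPT = W[1]. This obstacle disappears on planar networks, and more generally on minor-free networks, where we approximate egalitarian cost within $1+\varepsilon$.

## 2 Related Work

The closest work is that of BEK, whose single-agent algorithm, hub dynamic program, and lemma on consistent paths we use. Earlier work on upgrading includes Campbell et al. (2006), who minimize the largest travel time in a network, and Lin and Mouratidis (2015), who give heuristics for total travel time. We know of no earlier parameterized approximation for transit investment.

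Adding shortcuts is a related operation. Meyerson and Tagiku (2009) connect it to clustering. Frati et al. (2015) obtain an FPT 4-approximation for the diameter by clustering the vertices and then running a dynamic program on the cluster centers. Our greedy algorithm follows a similar plan, with the farthest-first rule of Gonzalez (1985). The detour behind the factor $3$ is familiar from the $k$-supplier problem (Hochbaum and Shmoys, 1986).

Guessing one leader per cluster is a standard technique in FPT clustering. Cohen-Addad et al. (2019) use it to obtain ratio $1+2/e+\varepsilon$ for $k$-median. Dai et al. (2025) obtain $3+\varepsilon$ for general norms, and also $(3,\,1+2/e+\varepsilon)$ for the maximum and the sum together. In these problems, facilities can be chosen independently. In ours, the value of an upgrade depends on the other upgrades along the route.

Our utilitarian lower bound uses set systems in the style of Lund and Yannakakis (1994) and Feige (1998). We compose them recursively, an idea that Halperin and Krauthgamer (2003) used for group Steiner trees. Our analysis must also handle upgraded edges that are scattered along a route, since these still save time. For the related problem of connected maximum coverage, Inamdar et al. (2026) give a parameterized lower bound at ratio $1-1/e$. Our lower bound for arbitrary trips borrows graph powering from Dinur (2007).

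For minor-free networks, we build on the metric sparsity theorems of Bourneuf and Pilipczuk (2025). Bounding the number of rounds by the length of a ladder is an idea of Fabiański et al. (2019) and Abbasi et al. (2023).

## 3 Preliminaries

An instance $\mathcal I$ of TIP consists of a connected graph $G=(V,E,w)$ with $m$ vertices and nonnegative rational weights, a multiset of $n$ agents $a=(s_a,t_a)$, a rational $\alpha\in[0,1)$, and a budget $\beta\ge1$. A solution $S\subseteq E$ is *feasible* if $|S|\le\beta$.

Let $d$ denote distance in $G$. Let $d_S$ denote distance after the weights in $S$ are multiplied by $\alpha$. Agent $a$ has *base cost* $d(a)=d(s_a,t_a)$ and *reduced cost* $\delta_S(a)=d_S(s_a,t_a)$. We write
$$c^{\mathrm{EG}}(S)=\max_a\delta_S(a),\qquad c^{\mathrm{UT}}(S)=\sum_a\delta_S(a).$$
An instance has $\tau$ *hubs* if the destinations $t_a$ take at most $\tau$ values. The case of a single hub $t$ is denoted by TIPH. We abbreviate $\rho(\alpha)$ to $\rho$.

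For a nonnegative vector $x$, let $\mathrm{top}_j(x)$ be the sum of its $j$ largest entries. We say that $S'$ *$\gamma$-dominates* $S$ if $\mathrm{top}_j(\delta_{S'})\le\gamma\,\mathrm{top}_j(\delta_S)$ for all $j\le n$. The cases $j=1$ and $j=n$ are the two objectives above. By majorization (Hardy et al., 1934), domination implies $\|\delta_{S'}\|\le\gamma\|\delta_S\|$ for every symmetric monotone norm.

An algorithm is *FPT* if it runs in time $f(\beta)|\mathcal I|^{O(1)}$ for a computable $f$. All our algorithms are deterministic. We use PIH (Lokshtanov et al., 2020) in the following form. For some constant $\xi>0$, no algorithm that is FPT in the number of variables distinguishes satisfiable binary constraint satisfaction problems (CSPs) from those in which every assignment violates at least a $\xi$ fraction of the constraints.

The next example shows where $\rho$ comes from.

**Example 3.1.** Set
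$$r=\frac{1-\alpha}{1+\alpha},\qquad D=\frac2{1+\alpha},\qquad\text{so that}\qquad r+\alpha D=1,\quad r+D=3r+\alpha D=\rho. \tag{1}$$
Join the hub to vertices $p$ and $p'$ by edges of weight $D$. Join $s_a$ to $p$, and $s_b$ to both $p$ and $p'$, by edges of weight $r$. Upgrading $\{p,t\}$ gives both agents cost $1$. Upgrading $\{p',t\}$ is equally good for $b$. But then $a$ pays $\rho$, whether she travels directly or makes a detour through $s_b$. ◁

Given a solution $S$ and a hub $t$, fix a shortest-path tree for $d_S$ rooted at $t$. For each edge of $S$ in this tree, call its endpoint farther from the root a *gate*. There are at most $|S|$ gates. An agent who travels to $t$ and has $\delta_S(a)<d(a)$ enters her first upgraded edge at some gate $p$, and so
$$\delta_S(a)=d(s_a,p)+d_S(p,t). \tag{2}$$
Agents who share a gate can stand in for each other.

**Lemma 3.2.** *Consider an instance of TIPH, a solution $S$, and a vertex $p$, and let $z=d_S(p,t)$. If $d(s_a,p)$ and $d(s_b,p)$ are both at most $\kappa-z$, then*
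$$\min\{d(a),\ d(s_a,s_b)+\kappa\}\le\rho\kappa.$$

*Proof.* Let $u$ be the minimum. The second term gives $u\le3\kappa-2z$. Since $\alpha\,d(p,t)\le z$, the first term gives $\alpha u\le\alpha\kappa+(1-\alpha)z$. Adding $1-\alpha$ times the former inequality to twice the latter yields $(1+\alpha)u\le(3-\alpha)\kappa$. ∎

We also need the hub algorithm of BEK with individual deadlines. Its proof, like all omitted proofs, is in the appendix.

**Lemma 3.3.** *Given $k$ agents with a common hub and numbers $\kappa_a$, a feasible solution minimizing $\max_a(\delta_S(a)-\kappa_a)$ can be computed in time $3^k|\mathcal I|^{O(1)}$.*

## 4 Results

We first present two algorithms for a single hub and prove that their ratio is optimal. We then turn to several hubs, to arbitrary trips, and to minor-free networks.

### 4.1 A Greedy Algorithm

The following algorithm repeatedly adds the worst-off agent to a set of representatives.

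1. Set $S_0=\emptyset$.
2. For $i=0,\dots,\beta-1$, let $a_i$ maximize $\delta_{S_i}$. Use Lemma 3.3 to find a feasible solution $S_{i+1}$ of minimum egalitarian cost for $a_0,\dots,a_i$.
3. Return the best of $S_0,\dots,S_\beta$.

**Theorem 4.1.** *The greedy algorithm is a $\rho(\alpha)$-approximation for egalitarian TIPH and runs in time $3^\beta|\mathcal I|^{O(1)}$.*

*Proof.* The running time follows from Lemma 3.3. Let $S$ be optimal, with cost $\kappa$, and let $a_\beta$ maximize $\delta_{S_\beta}$. If $d(a_i)\le\kappa$ for some $i$, then $S_i$ is optimal.

Otherwise, each of $a_0,\dots,a_\beta$ satisfies (2) for some gate of $S$. Two of them, say $a_j$ and $a_i$ with $j<i$, share a gate. By the choice of $S_i$, we have $\delta_{S_i}(a_j)\le\kappa$. Hence, by Lemma 3.2,
$$c^{\mathrm{EG}}(S_i)=\delta_{S_i}(a_i)\le\min\{d(a_i),\ d(s_{a_i},s_{a_j})+\kappa\}\le\rho\kappa.\qquad∎$$

### 4.2 One Shortlist for All Objectives

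For other objectives, the worst-off agent may be an outlier and hence a poor representative. We instead search for representatives at all cost levels, starting with the lowest.

**Theorem 4.2.** *Given an instance of TIPH and $\varepsilon\in(0,1)$, we can compute in time $(\beta/\varepsilon)^{O(\beta)}|\mathcal I|^{O(1)}$ a list of feasible solutions such that every feasible solution is $(\rho(\alpha)+\varepsilon)$-dominated by a member of the list.*

*Proof.* Let $\eta=1/\lceil24/\varepsilon\rceil$.

**Cost levels.** The *scale* of a solution $S$ is the power of two $B$ with $c^{\mathrm{EG}}(S)\le B<2c^{\mathrm{EG}}(S)$, or $B=0$ if $c^{\mathrm{EG}}(S)=0$. A positive cost is at most $w(E)$ and at least the smallest positive number among the $w(e)$ and $\alpha w(e)$. So there are polynomially many possible scales, and we try them all.

For $B>0$, let $\Gamma$ be the geometric progression with ratio $1+\eta$ that starts at $\eta B/n$ and ends at its first term that is at least $B$. For $B=0$, let $\Gamma=\{0\}$.

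**The search.** Each node of our search tree is a set $W$ of *leaders* $b$, each with a deadline $\kappa_b\in\Gamma$. The root is $W=\emptyset$. Define
$$u_W(a)=\min\Big\{d(a),\ \min_{b\in W}\big(d(s_a,s_b)+\kappa_b\big)\Big\}.$$
At each node, we use Lemma 3.3 to look for a feasible solution that meets all deadlines, and we add it to the list if it exists. Such a solution costs every agent $a$ at most $u_W(a)$.

A *ball* is a set of agents of the form $\{a:d(s_a,v)\le x\}$. There are at most $m^2$ nonempty balls. At a node of depth less than $\beta$, we do the following for every $\kappa\in\Gamma$ for which
$$Y=\{a:u_W(a)>\rho\kappa\}$$
is nonempty. Call a ball *heavy* if it contains at least $\eta|Y|/(2\beta)$ members of $Y$. By averaging, for any collection of heavy balls, some member of $Y$ lies in at least an $\eta/(2\beta)$ fraction of them. Greedy selection therefore finds a set $Q\subseteq Y$ of size $O(\beta\eta^{-1}\log m)$ that meets every heavy ball. For each $b\in Q$, we create a child by adding $b$ with deadline $\kappa$.

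For each scale, the tree has $\big((\beta/\eta)^{O(1)}\log(2n)\log m\big)^\beta$ nodes. Since $(\ln x)^\beta\le\beta!\,x$ for $x\ge1$, the running time is as claimed.

**A good branch.** Fix a feasible $S$ and consider the tree for its scale. Call $\kappa\in\Gamma$ *bad* at $W$ if
$$|\{a:u_W(a)>\rho\kappa\}|>(1+\eta)\,|\{a:\delta_S(a)>\kappa\}|.$$
Starting at the root, we descend while a bad level exists, always using the smallest one. Adding leaders can only lower $u_W$, so the levels used are nondecreasing. We will associate with each leader $b$ a different gate $p$ of $S$ such that $d(s_b,p)+d_S(p,t)\le\kappa_b$.

Let $\kappa$ be the current level. Since it is bad, at least $\eta|Y|/2$ members of $Y$ have $\delta_S(a)\le\kappa$. These agents have $d(a)\ge u_W(a)>\kappa$, so they satisfy (2). Hence, for some gate $p$, the ball
$$\{a:d(s_a,p)\le\kappa-d_S(p,t)\}$$
is heavy.

This gate is not associated with an earlier leader. Otherwise, since that leader's deadline is at most $\kappa$, Lemma 3.2 would give $u_W(a)\le\rho\kappa$ throughout the ball, and the ball would contain no member of $Y$. In particular, the current depth is less than $\beta$. We move to a child whose new leader lies in this ball, and associate that leader with $p$.

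The descent ends at a node $W$ with no bad level. Since $S$ meets all its deadlines, the list contains a solution $S'$ with $\delta_{S'}\le u_W$.

**Domination.** Let $\hat\delta$ be $\delta_S$ rounded up to $\Gamma$. Then $\hat\delta(a)\le(1+\eta)\delta_S(a)+\eta B/n$. Since $B\le2\,\mathrm{top}_j(\delta_S)$, we obtain $\mathrm{top}_j(\hat\delta)\le(1+3\eta)\,\mathrm{top}_j(\delta_S)$. Moreover, for all $x\ge0$,
$$|\{a:u_W(a)/\rho>x\}|\le(1+\eta)\,|\{a:\hat\delta(a)>x\}|.$$
For $x<\min\Gamma$ this is trivial. Otherwise, it holds because the largest level not exceeding $x$ is not bad. Using $\mathrm{top}_j(y)=\int_0^\infty\min\{j,|\{a:y(a)>x\}|\}\,dx$, we conclude that
$$\mathrm{top}_j(\delta_{S'})\le\rho(1+\eta)(1+3\eta)\,\mathrm{top}_j(\delta_S)\le(\rho+\varepsilon)\,\mathrm{top}_j(\delta_S).\qquad∎$$

### 4.3 Matching Lower Bounds

Both algorithms guarantee most agents no more than a detour through another agent's origin. We now show that no FPT algorithm has a better worst-case ratio, even with extra budget. Throughout, the benchmark is the optimum with $\beta$ edges.

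**Theorem 4.3.** *Fix a rational $\alpha\in[0,1)$ and $\gamma<\rho(\alpha)$.*

*(a) Unless FPT = W[1], egalitarian TIPH has no FPT $\gamma$-approximation, even if the algorithm may upgrade $g(\beta)$ edges for a computable function $g$.*

*(b) Assuming PIH, TIPH has no FPT $\gamma$-approximation for utilitarian cost, or for any other symmetric monotone norm, even if the algorithm may upgrade $c\beta$ edges for a constant $c$.*

Both parts use the same construction. Fix a positive rational $\eta\le\min\{1,(\rho-\gamma)/8\}$. Let $\mathcal C$ be an indexed family of subsets of a universe $U$. We assume that $\mathcal C$ covers $U$, since otherwise the source instances below are trivially negative. Let $k,H,\Lambda$ be positive integers, and take $r$ and $D$ from (1).

Form the rooted tree whose nodes are the sequences $v=(C_1,\dots,C_i)$ of members of $\mathcal C$, for $0\le i\le H$. The empty sequence is the root and serves as the hub. Node $v$ has the *box*
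$$X_v=C_1\times\dots\times C_i\times U^{H-i}.$$

- Each node of depth $i\ge1$ is joined to its parent by a *track*. This is a path of $k^{H-i}$ equal edges with total weight $D/H$.
- Each $u\in U^H$ is an agent with her own origin $s_u$. The origin is joined to every leaf $v$ with $u\in X_v$ by a *road*. This is a path of $\Lambda$ equal edges with total weight $r$.

The budget is $\beta=Hk^H$.

For a solution $S$, let $x_v$ be the fraction of the track of $v$ that is upgraded. Let $\varphi(u)$ be the maximum of $\sum x_v$ along a root-to-leaf path whose leaf box contains $u$.

**Lemma 4.4.** *If $k$ members of $\mathcal C$ cover $U$, then some feasible solution gives every agent cost at most $1$. For every set system and every $S$ with $|S|\le\eta\Lambda$, we have*
$$\delta_S(u)\ge\rho-3\eta-2\varphi(u)/H\quad\text{for all }u.$$

*Proof.* Given a cover, upgrade the tracks of all sequences of its members. This takes at most $\sum_{i=1}^Hk^ik^{H-i}=\beta$ edges. Every agent then has a route of cost $r+\alpha D=1$.

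For the second claim, note that every road costs at least $(1-\eta)r$. A simple path from $s_u$ to the hub traverses an odd number of roads. After the last road, it climbs from a leaf to the root. With at least three roads, it costs at least $3(1-\eta)r+\alpha D$. With one road, it costs at least $(1-\eta)r+D-(1-\alpha)D\varphi(u)/H$. The claim follows from (1), since $r\le1$ and $(1-\alpha)D\le2$. ∎

*Proof of Theorem 4.3(a).* Unless FPT = W[1], no algorithm that is FPT in $k$ distinguishes set systems with a cover of size at most $k$ from those with no cover of size at most $g(k)$ (Karthik et al., 2019). Apply the construction with $H=1$ and $\Lambda=\lceil g(k)/\eta\rceil$. Then $\beta=k$, and every track is a single edge.

In the first case, the optimum is at most $1$. In the second, every $S$ with $|S|\le g(k)$ leaves some agent with $\varphi(u)=0$. Her cost is at least $\rho-3\eta>\gamma$. ∎

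For utilitarian cost, one unhappy agent is not enough. Almost all agents must miss almost all of the benefit. We start from set systems in which a small constant fraction of the elements remains uncovered.

**Lemma 4.5.** *Assume PIH, and fix an integer $M\ge1$. Let $\sigma=2^{-8M-2}$. No algorithm that is FPT in $k$ distinguishes the following two cases, even if every member of $\mathcal C$ has size exactly $|U|/k$:*

- *Yes: some $k$ members cover $U$.*
- *No: every choice of at most $Mk$ members leaves at least $\sigma|U|$ elements uncovered.*

The tree amplifies this gap. Let $\mu$ be the uniform probability measure on $U^H$, so that a box of depth $i$ has measure $k^{-i}$. For a set $Z$ of non-root nodes, let $\mathrm{mass}(Z)=\sum_{v\in Z}\mu(X_v)$. Let $\varphi_Z(u)$ be the largest number of nodes of $Z$ on a root-to-leaf path whose leaf box contains $u$. These nodes need not be consecutive.

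**Lemma 4.6.** *In the No case of Lemma 4.5, every $Z$ satisfies*
$$\mathbb E_u[\varphi_Z(u)]\le\frac1\sigma+\frac{\mathrm{mass}(Z)}M.$$

*Proof.* The *rank* of $v\in Z$ is the number of nodes of $Z$ on the path from the root to $v$, including $v$. Let $Z_j$ contain the nodes of rank $j$, and let $Z_0$ contain only the root. Put $A_j=\bigcup_{v\in Z_j}X_v$. Then $A_{j+1}\subseteq A_j$ and $A_{H+1}=\emptyset$. Moreover, $\varphi_Z(u)\ge j$ implies $u\in A_j$. We claim that
$$\mu(A_j)-\mu(A_{j+1})\ge\sigma\Big(\mu(A_j)-\frac{\mathrm{mass}(Z_{j+1})}M\Big). \tag{3}$$

For $u\in A_j$, let $i(u)$ be the smallest depth of a node of $Z_j$ whose box contains $u$. If $v\in Z_{j+1}$ and $u\in X_v$, then the box of the ancestor of $v$ in $Z_j$ also contains $u$. So $v$ has depth at least $i(u)+1$. In particular, points with $i(u)=H$ lie outside $A_{j+1}$.

For $i<H$, membership in $\{u\in A_j:i(u)=i\}$ depends only on the first $i$ coordinates. We can therefore partition this set into *lines*, each obtained by varying coordinate $i+1$ and fixing all others. A box from $Z_{j+1}$ that meets such a line has depth at least $i+1$. Its intersection with the line is thus a copy of a member of $\mathcal C$, and occupies exactly a $1/k$ fraction of the line.

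Call a line *crowded* if it meets more than $Mk$ boxes from $Z_{j+1}$. All the lines are disjoint, so the crowded ones have total measure at most $\mathrm{mass}(Z_{j+1})/M$. On each remaining line, at least a $\sigma$ fraction of the points lies outside $A_{j+1}$. This proves (3).

Summing (3) over $j=0,\dots,H$ gives $\sum_j\mu(A_j)\le1/\sigma+\mathrm{mass}(Z)/M$, and the lemma follows. ∎

*Proof of Theorem 4.3(b).* Set $M=\lceil c/\eta\rceil$, take $\sigma$ from Lemma 4.5, and set $H=\lceil1/(\sigma\eta)\rceil$ and $\Lambda=\lceil c\beta/\eta\rceil$. Since $H$ is constant, the construction is a parameterized reduction.

In the No case, let $|S|\le c\beta$. For $\theta\in(0,1]$, put $Z_\theta=\{v:x_v\ge\theta\}$. Then $\varphi(u)\le\int_0^1\varphi_{Z_\theta}(u)\,d\theta$, and
$$\int_0^1\mathrm{mass}(Z_\theta)\,d\theta=\sum_vx_vk^{-\mathrm{depth}(v)}\le\frac{|S|}{k^H}\le cH.$$
Lemma 4.6 gives $\mathbb E[\varphi]\le1/\sigma+cH/M\le2\eta H$. By Lemma 4.4, the average cost is at least $\rho-7\eta>\gamma$.

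In the Yes case, a $\gamma$-approximation returns a cost vector $y$ with $\|y\|\le\gamma\|\mathbf1\|$. Averaging $y$ over all coordinate permutations shows that $\mathrm{mean}(y)\|\mathbf1\|\le\|y\|$. So its average cost is at most $\gamma$, which distinguishes the two cases. ∎

### 4.4 Beyond a Single Hub

With several hubs, routes need not form a tree, so Lemma 3.3 no longer applies. Nevertheless, every solution contains a near-forest in which each vertex can first travel to a nearby hub and then continue to any other hub. The resulting detour can be charged to the part of the trip after the gate. The detour through a leader is charged to the part before it. The two losses therefore do not multiply.

**Theorem 4.7.** *There are computable functions $f$ and $g$ with the following property. Given an instance with $\tau$ hubs and $\varepsilon>0$, we can compute in time $f(\beta,\tau,\varepsilon)|\mathcal I|^{g(\tau,\varepsilon)}$ a list of feasible solutions such that every feasible solution is $(3+\varepsilon)$-dominated by a member of the list.*

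For $\alpha=0$, the factor $3$ is optimal for every $\tau$, under the assumptions of Theorem 4.3. A bound on the number of hubs is needed: the egalitarian inapproximability ratio that BEK prove for polynomial time persists in FPT time once trips are arbitrary.

**Theorem 4.8.** *Unless FPT = W[1], egalitarian TIP has no $\gamma$-approximation that is FPT in $n+\beta$, for any fixed rational $\alpha\in(0,1)$ and $\gamma<(1+\alpha)/(2\alpha)$, or for $\alpha=0$ and any constant $\gamma$.*

### 4.5 Minor-Free Networks

Structure in the network can replace structure in the trips. The next result applies, in particular, to planar networks, and needs no assumption on $\alpha$ or on the agents.

**Theorem 4.9.** *For every fixed $h$, egalitarian TIP on $K_h$-minor-free graphs admits a $(1+\varepsilon)$-approximation in time $f(\beta,\varepsilon)|\mathcal I|^{O(1)}$, where $f$ is computable.*

The algorithm again adds badly served agents one at a time. We show that this process stops after a number of rounds depending only on $h$, $\beta$, and $\varepsilon$. Each round reduces to finding a small pattern in a sparse graph whose vertices are clusters of the network.

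## 5 Conclusion

We have studied transit investment with many agents and a small budget. Table 1 summarizes the results.

**Table 1.** Approximation ratios in time FPT in $\beta$, for fixed $\varepsilon$. "All norms" means all symmetric monotone norms.

| Instances | Objective | Achievable | No ratio below | Assumption |
|---|---|---|---|---|
| One hub | Egalitarian | $\rho(\alpha)$ | $\rho(\alpha)$ | FPT ≠ W[1] |
| One hub | All norms | $\rho(\alpha)+\varepsilon$ | $\rho(\alpha)$ | PIH |
| Fixed number of hubs | All norms | $3+\varepsilon$ | $\rho(\alpha)$ | PIH |
| Arbitrary | Egalitarian | $1/\alpha$ (BEK) | $\frac{1+\alpha}{2\alpha}$; no constant if $\alpha=0$ | FPT ≠ W[1] |
| Minor-free network | Egalitarian | $1+\varepsilon$ | – | – |

For a single hub, planning for at most $\beta$ well-chosen commuters achieves the best possible FPT ratio, under the stated assumptions. Three questions remain. For two or more hubs and $\alpha>0$, we do not know the exact threshold. Our scheme for minor-free networks covers only egalitarian cost, and it would be interesting to extend it to utilitarian cost. Finally, we do not know whether PIH can be replaced by FPT ≠ W[1] in Theorem 4.3(b).

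## Appendix

### A Deadlines for Few Agents

*Proof of Lemma 3.3.* We shift the initial values in the dynamic program of BEK, which follows Dreyfus and Wagner (1971). For a nonempty set $A$ of agents, a vertex $v$, and $0\le i\le\beta$, let
$$L[A,v,i]=\min_{|S|\le i}\ \max_{a\in A}\big(d_S(s_a,v)-\kappa_a\big).$$
The single-agent algorithm of BEK computes all values $\mu_{uv}(i)=\min_{|S|\le i}d_S(u,v)$, with optimal solutions, in polynomial time. This gives the entries for singletons. For $|A|\ge2$, we claim that
$$L[A,v,i]=\min\Big(\max\{L[A_1,u,i_1],\,L[A_2,u,i_2]\}+\mu_{uv}(i_3)\Big).$$
The minimum ranges over vertices $u$, partitions of $A$ into nonempty sets $A_1,A_2$, and budgets with $i_1+i_2+i_3\le i$.

Taking the union of three solutions proves "$\le$". For "$\ge$", take an optimal $S$ and a shortest-path tree for $d_S$ rooted at $v$. Let $u$ be the lowest common ancestor of the origins of $A$. If some agent starts at $u$, let $A_1$ consist of her alone. Otherwise, let $A_1$ consist of the agents in one child subtree of $u$ that contains an origin. The paths from $A_1$ to $u$, those from $A_2$ to $u$, and the path from $u$ to $v$ use three disjoint edge sets. Counting the edges of $S$ in each gives $i_1,i_2,i_3$.

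There are at most $3^k$ pairs $(A_1,A_2)$, and a solution is recovered by backtracking. ∎

### B Hard Set Systems

*Proof of Lemma 4.5.* Take a CSP from PIH with $q$ constraints, each of which we may assume has a satisfying pair. Consider the following game. A uniformly random constraint is sent to the left prover, who returns a satisfying pair. A uniformly random one of its two variables is sent to the right prover, who returns a value. They win if the answers agree. The value of this projection game is $1$ for satisfiable instances and at most $1-\xi/2$ for negative instances.

By Rao (2011), repeating a projection game of value at most $1-\xi/2$ in parallel $R$ times gives value $2^{-\Omega(\xi^2R)}$, independently of the alphabets. Choose a constant $R$ that makes the value at most $1/(64M^2)$. The left question $x$ is now uniform over $k=q^R$ possibilities. For questions $(x,y)$ and left answer $a$, write $\pi_{xy}(a)$ for the accepted right answer.

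Let $\mathcal F$ be an $8M$-wise independent family of unbiased $\{0,1\}$-valued functions on the right answers. Polynomials of degree less than $8M$ over a field of characteristic two, followed by taking one bit, give such a family of polynomial size.

An element of $U$ is a tuple $(y,x_0,x_1,F)$, sampled as follows. Draw a right question $y$. Draw two left questions $x_0,x_1$ independently, conditioned on $y$. Draw $F\in\mathcal F$ uniformly. We make this distribution uniform by duplicating tuples, with a number of copies bounded by a function of $k$. For each left question $x$ and answer $a$, define
$$C_{x,a}=\{(y,x_0,x_1,F):\text{for some }i\in\{0,1\},\ x_i=x\text{ and }F(\pi_{xy}(a))=i\}.$$
The events for $i=0$ and $i=1$ are disjoint, and each has probability $1/(2k)$. So $|C_{x,a}|=|U|/k$.

Suppose the provers have a perfect strategy $(a_x),(b_y)$. Then the $k$ sets $C_{x,a_x}$ cover $U$, since a tuple is covered by the set for $x_i$ with $i=F(b_y)$.

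Now consider a negative instance and at most $Mk$ sets. They give each left question $x$ a list of answers, of average length at most $M$. Call $(y,x_0,x_1)$ *short* if both lists have length at most $4M$. By Markov's inequality, this has probability at least $1/2$. Let $Y_i$ be the projection of the list of $x_i$ to $y$.

Consider the following strategy. The left prover answers randomly from his list. The right prover samples $x_1$ conditioned on $y$ and projects a random answer from its list. On a short triple with $Y_0\cap Y_1\ne\emptyset$, they win with probability at least $1/(16M^2)$. Such triples therefore have probability at most $1/4$.

Hence, with probability at least $1/4$, the triple is short and $Y_0\cap Y_1=\emptyset$. Given such a triple, $F$ equals $1$ on $Y_0$ and $0$ on $Y_1$ with probability at least $2^{-8M}$. In that case, the tuple is uncovered. ∎

### C Several Hubs and Arbitrary Trips

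We first construct the near-forest used in Theorem 4.7.

**Lemma C.1.** *Let $K$ be a connected weighted graph, let $T$ be a set of $\tau$ vertices, and let $0<\eta\le1$. Then $K$ has a subgraph $K'$, consisting of a spanning tree and $q=O(\tau^6/\eta^2)$ further edges, such that $d_{K'}(x,t)\le(3+2\eta)\,d_K(x,t)$ for all vertices $x$ and all $t\in T$.*

*Proof.* We use two known facts.

- Shortest paths for all pairs can be chosen so that any two intersect in at most one subpath (BEK). Fix such a choice.
- For a shortest path $P$ and a vertex $t$, there are $O(1/\eta)$ *portals* on $P$ such that every $x\in P$ has a portal $y$ with $d_K(x,y)+d_K(y,t)\le(1+\eta)d_K(x,t)$ (Thorup, 2004).

Call the vertices of $T$ hubs, and take the paths between all pairs of hubs. On each of them, select portals for every hub, and take the path from each portal to its nearest hub. The *core* is the union of $T$ and these $O(\tau^3/\eta)$ paths. Each path meets every earlier path in at most one subpath. Adding it therefore increases the number of independent cycles by at most the number of earlier paths. So the core has $O(\tau^6/\eta^2)$ independent cycles.

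Obtain $K'$ by joining each vertex outside the core to its parent in a shortest-path forest rooted at $T$. This creates no cycle.

Every vertex $x$ reaches some hub $t'$ in $K'$ within distance $(1+\eta)d_K(x,T)$. This is immediate for a vertex on a path from a portal to its nearest hub. A vertex on a path between hubs uses the portal for its own nearest hub. A vertex outside the core first follows its parents to the core.

Finally, for any $t\in T$, the triangle inequality gives $d_{K'}(t',t)=d_K(t',t)\le(2+\eta)d_K(x,t)$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 4.7.* Let $T$ be the set of hubs, and let $\eta$ be a sufficiently small constant multiple of $\min\{1,\varepsilon\}$. We modify the search of Theorem 4.2 as follows.

- The depth is $\beta\tau$, and $\rho$ is replaced by $3+3\eta$.
- Each ball is restricted to the agents of one hub. It is heavy if it contains at least $\eta|Y|/(2\beta\tau)$ members of $Y$.
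- When adding $b$ at level $\kappa$, we also branch over a *promise* $\pi_b\in[0,6\kappa]$ that is a multiple of $\eta\kappa$.
- The bound $u_W(a)$ is the minimum of $d(a)$ and of $d(s_a,s_b)+\pi_b$ over leaders $b$ with $t_b=t_a$.

Fix a feasible $S$. There are at most $\beta\tau$ pairs $(p,t)$ of a hub $t$ and a gate $p$ for $t$. Descend as before, associating leaders with these pairs. Suppose $b$ is associated with $(p,t)$ at level $\kappa$, and let $z=d_S(p,t)\le\kappa$. Choose the smallest promise with
$$\pi_b\ge(\kappa-z)+(3+2\eta)z.$$
Then $\pi_b\le\kappa+2z+3\eta\kappa$. At any later level $\kappa'\ge\kappa$, an agent in the ball of $(p,t)$ has
$$u_W(a)\le2(\kappa'-z)+\pi_b\le(3+3\eta)\kappa'.$$
So no pair is used twice. The earlier analysis yields a node $W$ with $\mathrm{top}_j(u_W)\le(3+O(\eta))\,\mathrm{top}_j(\delta_S)$ for all $j$.

It remains to keep the promises approximately. Let $K$ be the complete graph on $T$ and the endpoints of $S$. It has at most $N=2\beta+\tau$ vertices. An edge $xy$ of $K$ is *marked* if $xy\in S$ and $\alpha w(xy)<d(x,y)$. Its length is $\alpha w(xy)$ if it is marked, and $d(x,y)$ otherwise. Distances in $K$ equal $d_S$. Take $K'$ from Lemma C.1. Each leader $b$ can travel to her gate and then follow $K'$ to her hub. This route has at most $N$ pieces and total length at most $\pi_b\le12B$.

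Round the edge lengths of $K'$, and the distances from leaders to their gates, up to a geometric progression with ratio $1+\eta$. The progression starts at $\eta B/(nN)$ and ends at its first term that is at least $12B$. If $B=0$, it is $\{0\}$. Larger lengths are rounded to infinity.

A *blueprint* records $K'$ as an abstract graph, together with its hubs, its at most $\beta$ marked edges, the gate of each leader, and the rounded lengths. A *realization* maps its vertices into $V$, fixing the hubs, subject to three conditions:

- The ends of an unmarked edge are mapped to vertices whose distance is at most the recorded length.
- A marked edge is mapped to an edge $e$ of $G$ with $\alpha w(e)$ at most the recorded length.
- The gate of each leader is mapped within the recorded distance of her origin.

At each search node, we enumerate all blueprints whose graph is a tree plus at most $q$ edges. As before, the powers of logarithms in their number are absorbed by a function of $\beta,\tau,\eta$ times a polynomial. To find a realization, we try all $m^{2q}$ images of the endpoints of the extra edges, and then use dynamic programming on the tree. If one exists, we add the images of its marked edges to the list.

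The blueprint of $S$ is realizable. The solution $S'$ obtained from any of its realizations has $\delta_{S'}(b)\le(1+\eta)\pi_b+\eta B/n$ for every leader. Hence $\delta_{S'}(a)\le(1+\eta)u_W(a)+\eta B/n$ for every agent, and $S'$ $(3+O(\eta))$-dominates $S$. ∎

*Proof of Theorem 4.8.* Binary CSP is W[1]-hard in the number of variables, even when its constraint graph is connected and has maximum degree three. To see this, start from Multicolored Clique and replace each variable by a path of copies joined by equality constraints.

Fix an integer $R\ge2$. A *label* of variable $v$ is an assignment to the variables within distance $R$ of $v$ that satisfies all constraints among them. There are polynomially many labels.

Create a terminal $t_v$ for every variable $v$. For each label $\psi$ of $v$, create a vertex $(v,\psi)$ and join it to $t_v$ by an edge of weight $1$. For each constraint $uv$, create an agent $(t_u,t_v)$. Also join $(u,\psi)$ and $(v,\psi')$ by an edge of weight $1/R$ whenever the labels agree on their common domain. Let $\beta$ be the number of variables. If some agent's terminals are disconnected, we reject the CSP. Otherwise, the graph is connected.

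A satisfying assignment selects one edge at each terminal. Upgrading these edges gives egalitarian cost at most $2\alpha+1/R$.

Conversely, suppose a feasible solution has cost less than $1+\alpha$. Then every edge of weight $1$ on an agent's route is upgraded. The budget forces exactly one upgraded edge at each terminal $t_v$, leading to some $(v,\psi_v)$, and no other upgrades.

The route for constraint $uv$ therefore visits no third terminal. It joins $(u,\psi_u)$ to $(v,\psi_v)$ by fewer than $R$ edges of weight $1/R$. Every label on this route assigns a value to $v$, and consecutive labels agree. So $\psi_u(v)=\psi_v(v)$. Since $\psi_u$ satisfies the constraint $uv$, the assignment $v\mapsto\psi_v(v)$ satisfies every constraint.

The gap is $(1+\alpha)/(2\alpha+1/R)$, and taking $R$ large proves the theorem. ∎

### D Minor-Free Networks

We may assume that all weights are positive, by contracting edges of weight zero and keeping only the lightest of any parallel edges.

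Consider an ordered partition of the vertices. Part $Q$ is *weakly $x$-reachable* from part $P$ if they are joined by a path of length at most $x$ that visits only $Q$ and later parts. We use two theorems of Bourneuf and Pilipczuk (2025) on weighted $K_h$-minor-free graphs.

- **(P1)** (Their Theorem 1.7.) Given $\lambda>0$, one can compute in polynomial time an ordered partition whose parts induce subgraphs of diameter at most $\lambda$, such that the following holds. For every $x>\lambda$, the number of parts weakly $x$-reachable from any part is bounded by a computable function of $h$ and $x/\lambda$.
- **(P2)** (Their Theorem 1.2.) Let $x,\zeta>0$. Suppose a sequence of vertex pairs $(s_i,p_i)$ satisfies $d(s_j,p_i)\le x$ for all $j<i$, and $d(s_i,p_i)>(1+\zeta)x$ for all $i$. Then its length is bounded by a computable function of $h$ and $\zeta$.

We also use a result of Zhu (2009). Suppose the vertices of an unweighted graph are ordered, and each is colored differently from all other vertices weakly $2^q$-reachable from it. Then any $q$ color classes induce a subgraph of treedepth at most $q$.

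**Lemma D.1.** *Let $G$ be $K_h$-minor-free, let $W$ be a set of agents, and let $\kappa>0$ and $0<\eta\le1$. In time $f(h,\beta,|W|,\eta)|\mathcal I|^{O(1)}$, we can either find a feasible solution that costs each agent in $W$ at most $(1+\eta)\kappa$, or conclude that none costs each of them at most $\kappa$.*

*Proof.* Let $\lambda=\eta\kappa/(17\beta)$. Apply (P1) to $G$ with all weights capped at $2\kappa$. Capping does not change distances below $2\kappa$. Choose a center $c_P$ in each part $P$.

Let $K$ be the unweighted graph on the parts in which two parts are adjacent if one is weakly $2\kappa$-reachable from the other. Parts joined by an edge of $G$ are adjacent in $K$. If $Q$ is weakly $j$-reachable from $P$ in $K$, we can concatenate the witnessing paths with paths inside the parts. This shows that $Q$ is weakly $j(2\kappa+\lambda)$-reachable from $P$ in the capped graph.

By (P1), for any $q$, greedy coloring along the order therefore gives a coloring of $K$ as in Zhu's result, with a number of colors depending only on $h,q,\beta,\eta$. A homomorphic image of a labeled $q$-vertex pattern uses at most $q$ colors. We can thus find one in FPT time by trying all sets of $q$ colors and applying the theorem of Courcelle (1990). We allow adjacent pattern vertices to map to the same part.

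Suppose a feasible $S$ costs each agent in $W$ at most $\kappa$. Discard from $S$ all edges with $\alpha w(e)>\kappa$. Let $X$ consist of the endpoints of $S$ and the terminals of $W$, and let $P(x)$ be the part containing $x$. Build a pattern on $X$ as follows.

- Each terminal must map to its own part.
- For $xy\in S$, the images of $x$ and $y$ must contain the two ends of an edge $e$ of $G$ with $\alpha w(e)$ at most $\alpha w(xy)$ rounded up to a multiple of $\lambda$.
- For distinct $x,y\in X$ with $d(x,y)\le\kappa$, add a new pattern vertex adjacent to both. Let $Z$ be the earliest part meeting a fixed shortest $x$–$y$ path. The two new edges require the centers of their images to be within distance $d(c_{P(x)},c_Z)$ and $d(c_Z,c_{P(y)})$, respectively, each rounded up to a multiple of $\lambda$.

In the last item, $Z$ is weakly $\kappa$-reachable from both $P(x)$ and $P(y)$. So this pattern has an image in $K$. The two distance bounds sum to at most $d(x,y)+6\lambda$.

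Given any image of the pattern, upgrade the edges of $G$ that witness the second item. A route under $S$ consists of at most $\beta$ upgraded edges and at most $\beta+1$ stretches without upgrades. Following the corresponding centers in the image costs at most $3\lambda$ extra per upgraded edge, $6\lambda$ extra per stretch, and $\lambda$ extra at each terminal. The total increase is at most $(9\beta+8)\lambda\le\eta\kappa$.

All bounds in the pattern are multiples of $\lambda$ not exceeding $\kappa+3\lambda$. Hence, the size and number of possible patterns are bounded in terms of $\beta$, $|W|$, and $\eta$. We try them all and evaluate the resulting solutions. ∎

*Proof of Theorem 4.9.* Let $\eta=\min\{1,\varepsilon\}/7$, and fix a target $\kappa>0$. Start with $W=\emptyset$. In round $i$, apply Lemma D.1 to $W$. If it returns no solution, the optimum exceeds $\kappa$, and we stop. Otherwise, let $S_i$ be its solution. If some agent $a_i=(s_i,t_i)$ has cost greater than $(1+3\eta)\kappa$, add her to $W$ and continue. If there is no such agent, return $S_i$.

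We bound the number of rounds that add an agent. Number the at most $2\beta$ endpoints of each $S_i$. For $j<i$, we have $\delta_{S_i}(a_j)\le(1+\eta)\kappa<d(a_j)$. So a shortest route of $a_j$ under $S_i$ enters its first upgraded edge at some vertex $p$ and leaves its last one at some vertex $p'$. Round $d(s_j,p)$ and $d(p',t_j)$ up to positive multiples $x$ and $y$ of $\eta\kappa/2$. Then
$$x+d_{S_i}(p,p')+y\le(1+2\eta)\kappa. \tag{4}$$
Color the pair $(j,i)$ by $x$, $y$, and the numbers of $p$ and $p'$. There are $O(\beta^2/\eta^2)$ colors.

Consider a set of rounds whose pairs all have the same color, and omit its first round. For each remaining round $i$, the color specifies endpoints $p_i,p_i'$ of $S_i$. Since $a_i$ has cost greater than $(1+3\eta)\kappa$ under $S_i$, inequality (4) implies
$$d(s_i,p_i)>x+\eta\kappa/2\qquad\text{or}\qquad d(t_i,p_i')>y+\eta\kappa/2.$$
One alternative holds in at least half of these rounds. By symmetry, suppose it is the first. Since $x\le3\kappa$, the pairs $(s_i,p_i)$ from these rounds satisfy the hypothesis of (P2) with $\zeta=\eta/6$. Thus, monochromatic sets have bounded size. By Ramsey's theorem, the number of rounds is bounded by a computable function of $h,\beta,\eta$.

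Finally, let $w_0$ be the smallest positive number among the $w(e)$ and $\alpha w(e)$. Run the procedure for all $\kappa$ in the geometric progression with ratio $1+\eta$ from $w_0/5$ to its first term that is at least $w(E)$, and return the best solution found. If the optimum is zero, the first target yields cost below $w_0$, and hence zero. Otherwise, some target lies between the optimum and $1+\eta$ times the optimum. The ratio is then at most $(1+\eta)(1+3\eta)\le1+\varepsilon$. ∎
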